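\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\PAR}{\textsf{PARITY}}
\newcommand{\PE}{\mathrm{PE}}
\newcommand{\LN}{\mathrm{LN}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\qv}{\mathbf{q}}
\newcommand{\kv}{\mathbf{k}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Recognizing \PAR{} with Small Positional Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chiang and Cholak showed that a two-layer softmax transformer can recognize
\PAR. Their transformer needs a positional encoding that depends on the input
length $n$, uses unmasked attention, and has a margin of order $1/n^2$. Later
constructions remove the dependence on $n$ by using unbounded encodings. We
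determine when unbounded encodings are needed. First, two layers and a
\emph{bounded}, length-independent encoding suffice, with or without causal
masking; without masking, the margin is still $1/n^2$. Second, with an encoding
of cubic growth, two layers and one head achieve arbitrarily low cross-entropy,
even with causal masking. The best previous causal construction had four
layers, and two is optimal. Third, we prove lower bounds for every fixed depth
and width: polynomial growth is necessary for a constant margin, and under
causal masking it is necessary even for an inverse-polynomial margin.
\end{abstract}

\section{Introduction}

A standard test of the expressivity of transformers \citep{vaswani} is the
regular language
\[
\PAR=\{w\in\{0,1\}^* \mid w_1+\cdots+w_{|w|}\text{ is odd}\}.
\]
\citet{cc} recognize it with two layers and two heads. Their positional
encoding contains $i/n$, so it must be recomputed for each input length $n$.
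Their construction is unmasked, and its margin (the size of the output logit)
is $\Theta(1/n^2)$.

Two recent constructions use encodings that depend only on the position $i$.
\citet{ksw} allow causal masking, using four layers and an encoding of
polynomial growth; they also prove that one layer never suffices. \citet{xie}
use two unmasked layers and an encoding of size $O(\log i)$, with margin
$\Theta(1/n^2)$. They leave open whether causal masking, constant margin and
depth two can be achieved together, with a length-independent encoding and no
layer normalization.

Here we ask how fast a length-independent encoding has to grow. The answer
depends on the masking and on the margin, as shown in Table~\ref{tab:main}.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
 & positive margin & inverse-polynomial margin & constant margin\\
\midrule
unmasked & bounded (\ref{p:bounded}) & bounded (\ref{p:bounded})
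 & polynomial (\ref{p:poly}, \ref{p:sens})\\
causal & bounded (\ref{p:both}) & polynomial (\ref{p:poly}, \ref{p:causal})
 & polynomial (\ref{p:poly}, \ref{p:sens})\\
\bottomrule
\end{tabular}
\caption{Growth of the encoding needed for \PAR, with proposition numbers.
Every entry is achieved with two layers. ``Polynomial'' means that $O(i^3)$
suffices and that $i^{o(1)}$ does not suffice at any depth.}
\label{tab:main}
\end{table}

First, we give three two-layer constructions (\S\ref{s:exact}). One of them
combines causal masking with constant margin. The other two use bounded
encodings.

Second, we show that a constant margin requires polynomial growth
(\S\ref{s:ce}). This remains true if attention logits are scaled by $\log n$.

Third, and with the most work, we show that under causal masking even an
inverse-polynomial margin requires polynomial growth (\S\ref{s:causal}). So,
with bounded encodings, two unmasked layers achieve a margin on \PAR{} that no
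number of causal layers can achieve.

\section{Background}

\subsection{Notation}

We write $\ind{\phi}$ for the truth value (0 or 1) of $\phi$, $[x]_+$ for
$\max(0,x)$, and $[n]$ for $\{1,\dots,n\}$. Norms are Euclidean unless marked.
The input is $w\in\{0,1\}^n$ with $n\ge1$, and $k$ is its number of 1s. The
string $w^{\oplus j}$ is $w$ with bit $j$ flipped.

\subsection{Transformers}

A transformer has fixed depth $L$, width $d$ and parameters, which serve for
all input lengths. Arithmetic is over the reals.

\subsubsection{Input layer}

Position $i\in[n]$ starts with the vector
$\av^{0,i}=\mathrm{WE}(w_i)+\PE(i)\in\mathbb{R}^d$. The encoding $\PE$ is an
arbitrary function of $i$ alone. It is \emph{subpolynomial} if
$\|\PE(i)\|=O(i^c)$ for every $c>0$.

\subsubsection{Encoder layers}

Each head of layer $\ell$ computes a query $\qv_i$, a key $\kv_i$ and a value
$\vv_i$ as linear functions of $\av^{\ell-1,i}$. Its output at $i$ is
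\[
\sum_{j\in V(i)}\alpha_{ij}\vv_j,\qquad
\alpha_{ij}=\frac{\exp\ip{\qv_i}{\kv_j}}{\sum_{t\in V(i)}\exp\ip{\qv_i}{\kv_t}},
\]
where $V(i)=[n]$ in an \emph{unmasked} transformer and $V(i)=[i]$ in a
\emph{causal} one. We call $\ip{\qv_i}{\kv_j}$ the \emph{score}; the usual
factor $1/\sqrt d$ is absorbed into the query. The outputs of the heads are
added to $\av^{\ell-1,i}$. A feedforward network (FFNN) with one hidden ReLU
layer and a residual connection then produces $\av^{\ell,i}$.

Our constructions use no layer normalization. Our lower bounds allow it after
each residual connection, in the form
$\LN(\mathbf{x})=(\mathbf{x}-\mathrm{mean}(\mathbf{x}))/\sqrt{\mathrm{var}(\mathbf{x})+\epsilon}$
followed by an affine map, for any fixed $\epsilon>0$.

\subsubsection{Output layer}

The logit $s(w)$ is an affine function of $\av^{L,n}$, and the acceptance
probability is $1/(1+e^{-s(w)})$. The transformer \emph{recognizes} a language
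if $s$ is positive on its members and negative on all other strings. It has
\emph{margin} $\mu(n)$ if also $|s(w)|\ge\mu(|w|)$ for all $w$. Its
cross-entropy on each string is then at most $\log_2(1+e^{-\mu(n)})$ bits. A
margin is \emph{inverse-polynomial} if it is $\Omega(n^{-a})$ for some
constant $a$.

We do not need a \texttt{CLS} token. If one is present, our constructions can
embed it as a 0, and the proofs of our lower bounds apply with the first
symbol held fixed.

\section{Exact Solutions}\label{s:exact}

In each construction, every quantity has its own dimension, which is zero until
it is written. The word embedding supplies $w_i$, and $\PE(i)$ supplies the
constant 1 and the functions of $i$ that we mention.

We use two simple gates. A ReLU unit with bounded input can be \emph{switched
off} at any chosen set of positions, by subtracting from its input a large
constant times the indicator of that set. Also,
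\begin{equation}\label{e:gate}
\mathrm{gate}(x,g)=[x-g]_+-[-x-g]_+=
\begin{cases}x&\text{if }g=0,\\ 0&\text{if }g\ge|x|.\end{cases}
\end{equation}

\subsection{Transformer with constant margin}

\begin{proposition}\label{p:poly}
For every $\mu>0$, there is a transformer with two layers, one head per layer,
and $\|\PE(i)\|=O(i^3)$ that recognizes \PAR{} with margin $\mu$, both with and
without causal masking. The same holds for every language in which membership
depends only on $k$.
\end{proposition}

As in \citet{ks} and \citet{ksw}, the plan is to give the 1s about $n$ times
the weight of the 0s, and then to attend to position $k$. The layers are saved
by choosing a weight for which the first layer yields an exact multiple of the
vector $(k,1)$.

\begin{proof}
Let $f(k)=1$ if strings with $k$ 1s are in the language, and $f(k)=-1$
otherwise. We use attention only at position $n$, with keys and values taken
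from the input layer, so masking makes no difference.

In the first layer, position $i$ has query $\log(i+1)$, and position $j$ has
key and value $w_j$. The output at position $n$ is
\[
\gamma=\frac{(n+1)k}{(n+1)k+n-k}=\lambda k,
\qquad\text{where}\quad \lambda=\frac{n+1}{n(k+1)}\ge\frac1{k+1}.
\]
Moreover $\lambda=1+\frac1n-\gamma$. So, with $1/i$ in the encoding, the vector
$(\lambda k,\lambda)$ is available as a query. The first FFNN is zero.

In the second layer, position $j$ has value $f(j)$ and key
\[
4\sum_{t=1}^{j-1}(t+2)\,\bigl(1,\,-t-\tfrac12\bigr),
\]
which has norm $O(j^3)$. The scores $e_j$ satisfy
\[
e_{j+1}-e_j=4\lambda(j+2)\bigl(k-j-\tfrac12\bigr).
\]
Suppose $k\ge1$. For $j\ge k$, this difference is at most
$-2\lambda(k+2)\le-2$. For $j<k$, it is at least
$2\lambda(j+2)(k-j)\ge2\lambda(k+1)\ge2$. Thus $e_j\le e_k-2|j-k|$. Since
$2\sum_{t\ge1}e^{-2t}<\frac13$, position $k$ gets weight at least $\frac34$, so
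the output $x\in[-1,1]$ of the head satisfies $f(k)x\ge\frac12$.

Finally, $[1-2\gamma]_+=\ind{k=0}$, because $\gamma\ge\frac12$ when $k\ge1$.
The second FFNN and the output layer compute
$s=2\mu\bigl(x+2f(0)[1-2\gamma]_+\bigr)$. Then $f(k)s\ge\mu$ for all $k\ge0$.
\end{proof}

\subsection{Unmasked transformer with bounded encoding}

\begin{proposition}\label{p:bounded}
There is an unmasked transformer with two layers, two heads per layer, and
bounded $\PE$ whose logit is exactly $(-1)^{k+1}/n^2$. This logit can be read
at any position.
\end{proposition}

In the construction of \citet{cc}, position $i$ tests whether $k=i$. A bounded
encoding cannot hold $i$ itself. We give each position a label in $[0,1)$
instead, and use attention to multiply the label by a power of two close
to~$n$.

Divide the positions into \emph{blocks} $I_b=\{2^b,\dots,2^{b+1}-1\}$ for
$b\ge0$. For an input of length $n$, put
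\begin{equation}\label{e:blocks}
b(n)=\max(0,\lfloor\log_2n\rfloor-1),\qquad N=2^{b(n)},\qquad
\chi(n)=b(n)\bmod2.
\end{equation}
Then $n<4N$. The input covers all of block $b(n)$ and none of block $b(n)+2$.

\begin{proof}
For $p\in\{0,1\}$, let $P_p$ consist of all of $I_p$ and the first three
quarters of each of $I_{p+2},I_{p+4},\dots$. Since
$2^{b-2}+\frac34 2^b=2^b$, we have $|P_{\chi(n)}\cap[n]|=N$.

Going through each $P_p$ in order, give its elements signs
$\sigma_j=1,-1,1,-1,\dots$ and labels
$\tau_j=0,\frac12,\frac14,\frac34,\frac18,\frac38,\dots$, listing the dyadic
fractions by increasing denominator. At all other positions,
$\sigma_j=\tau_j=0$. The labels on $P_{\chi(n)}\cap[n]$ are then exactly the
numbers $t/N$ for $0\le t<N$.

In the first layer, head 1 attends uniformly. Averaging $\ind{j=1}$ gives
$\nu=1/n$. Let $e_p(j)=\ind{\chi(j)\ne p}$ and $e_p(0)=0$. Averaging
$e_p(j)-e_p(j-1)$ gives $g_p=\ind{\chi(n)\ne p}/n$; this use of telescoping is
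from \citet{ks}. Head 1 also adds the average of $w_j+8\sigma_j$ to a dimension
that we call $z$.

Head 2 adds to the same dimension, with values $-8\sigma_j$. Its score is
$\log(1+\sigma_j\tau_i/2)$ if $i$ and $j$ lie in the same $P_p$, and 0
otherwise. This is a dot product of bounded vectors: the key indicates which of
the four pairs $(p,\sigma)$ applies to $j$, if any, and the query lists the
four scores.

Consider $i\in P_{\chi(n)}\cap[n]$, with label $t/N$. Either $N$ is even and
the signs on $P_{\chi(n)}\cap[n]$ cancel, or $N=1$ and $\tau_i=0$. In both
cases the softmax denominator of head 2 is exactly $n$. Its numerator is
$-8\sum_j\sigma_j-4\tau_iN$. Adding the two heads gives
\[
z_i=\frac{k-4t}{n}.
\]

The first FFNN uses the triangular function of \citet{cc},
\[
h(z)=[z+\nu]_+-2[z]_++[z-\nu]_+=\max(0,\nu-|z|).
\]
For each $p$, it computes
\[
f_{p,i}=\ind{i\in P_p}\sum_{r=0}^3(-1)^{r+1}h(z_i-r\nu).
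\]
The indicator is implemented by switching units off, which is possible because
$|z_i|\le17$ at all positions. Always $|f_{p,i}|\le\nu$. Since $0\le k<4N$,
exactly one pair $(t,r)$ has $k=4t+r$, and so
$\sum_i f_{\chi(n),i}=(-1)^{k+1}/n$.

The second layer attends uniformly to obtain $x_p=\frac1n\sum_if_{p,i}$. As
$|x_p|\le1/n$, its FFNN can use \eqref{e:gate} to compute, at every position,
\[
s=\mathrm{gate}(x_0,g_0)+\mathrm{gate}(x_1,g_1)=x_{\chi(n)}
=\frac{(-1)^{k+1}}{n^2}.\qedhere
\]
\end{proof}

\subsection{Causal transformer with bounded encoding}

\begin{proposition}\label{p:both}
There is a transformer with two layers, two heads per layer, and bounded $\PE$
that recognizes \PAR, both with and without causal masking.
\end{proposition}

Under masking, the earlier positions cannot see $k$, so they cannot test it.
We use them to store the coefficients of an oscillating polynomial, which the
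last position evaluates by attention.

\begin{proof}
Again we use attention only at position $n$, with keys and values taken from
the input layer. With $N$ as in \eqref{e:blocks}, put
\[
c=\frac1{32N^2},\qquad \delta=\frac{cn^2}{1-cn}\in(0,1),\qquad r=n\bmod 2.
\]
The encoding at position $n$ contains the bounded numbers $\log(1+\delta)$,
$cN$ and $cr$. Assume for now that $n\ge8$, so that $N\ge4$.

In the first layer, both heads have values $w_j$. One is uniform and gives
$k/n$. The other has scores $\ind{j=1}\log(1+\delta)$. The difference of their
outputs is
\[
z=\frac{k+\delta w_1}{n+\delta}-\frac kn=cm,\qquad\text{where } m=nw_1-k.
\]
We replace $k$ by a small integer of the same parity,
\[
k'=\mathrm{dist}(m,N\mathbb{Z})+r\,\ind{m>0}+r\,\ind{k=n}.
\]
If $w_1=0$, both indicators vanish. If $w_1=1$, exactly one of them is 1. Since
$N$ is even, $k'\equiv k\pmod2$ in both cases, and $0\le k'\le N/2+1\le N-1$.
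The first FFNN computes $\zeta=ck'$ from the following identities, which hold
because $m$ is an integer, $|m|<4N$ and $c\le1/n$:
\begin{align*}
c\,\mathrm{dist}(m,N\mathbb{Z})&=[z+4cN]_++2\sum_{t=-7}^{7}(-1)^t[z-tcN/2]_+,\\
cr\,\ind{m>0}&=[z]_+-[z-cr]_+,\\
cr\,\ind{k=n}&=[k/n-1+cr]_+.
\end{align*}

Next define functions $G_0=G_1=0$ and, for $b\ge2$, with $N=2^b$ and
$c=1/(32N^2)$,
\[
G_b(\zeta)=-\kappa_b\prod_{t=0}^{N-2}\bigl(e^{c(t+1/2)/N}-e^{\zeta/N}\bigr).
\]
This is a polynomial of degree $N-1$ in $e^{\zeta/N}$. We choose $\kappa_b>0$
so that the absolute values of its coefficients sum to 1. At $\zeta=ck'$, no
factor is zero and exactly $k'$ are negative, so $G_b(ck')$ has sign
$(-1)^{k+1}$. The function $G_{b-2}$ is also a polynomial of degree less than
$N$ in $e^{\zeta/N}$. Hence we can write
\[
G_b(\zeta)-G_{b-2}(\zeta)=\sum_{t=0}^{2^b-1}\beta_{b,t}\,e^{\zeta t/2^b},
\qquad|\beta_{b,t}|\le2.
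\]

In the second layer, the query is $\zeta$. For $b\ge2$, position
$2^b+t\in I_b$ has key $t/2^b$ and a two-dimensional value, with $\beta_{b,t}$
in dimension $b\bmod2$ and 0 in the other. Positions 1, 2 and 3 have zero keys
and values. In dimension $\chi(n)$, the numerator of the attention telescopes
to $G_{b(n)}(\zeta)$. The denominator is positive, so this dimension has sign
$(-1)^{k+1}$. The second FFNN selects it using \eqref{e:gate}, with gates
$2\,\ind{\chi(n)\ne p\text{ or }n<8}$ from the encoding.

For each of the seven lengths $n<8$, the answer $(-1)^{k+1}$ is a piecewise
linear function of $k/n$. We compute it with additional units that are switched
off at all other positions, and add it to the logit.
\end{proof}

The margin of this transformer is very small. We will see in \S\ref{s:causal}
that this is unavoidable.

\section{Cross-Entropy}\label{s:ce}

\citet{hahn} bounds the influence of one symbol on an unmasked transformer by
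$O(1/n)$, with a constant that is exponential in the size of the scores. That
leaves room for an encoding of logarithmic size to achieve a constant margin.
We show that on average the dependence is only polynomial.

Let $B=2+\max_{i\le n}\|\PE(i)\|$. On inputs of length at most $n$, all
activations have norm $O(B)$. Here and below, implicit constants depend on the
transformer. We use three facts.
\begin{enumerate}
\item[(F1)] If every input vector of a sublayer moves by at most $\Delta$
(keeping norm $O(B)$), then every output moves by at most $B^{O(1)}\Delta$.
This holds because FFNNs and $\LN$ are Lipschitz, and softmax is 2-Lipschitz
from $\ell_\infty$ to $\ell_1$.
\item[(F2)] Deleting positions of total weight $\alpha<1$ from an attention
average, and renormalizing, changes it by $O(\alpha B)$.
\item[(F3)] There is a set $Q$ of $B^{O(1)}$ vectors of norm $O(B)$ such that
every possible query $\qv$ has some $\qv'\in Q$ with
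$|\ip{\qv-\qv'}{\kv}|\le1$ for all possible keys $\kv$. A grid of spacing
$\Theta(1/B)$ will do, as $d$ is fixed.
\end{enumerate}

\begin{proposition}\label{p:sens}
For every transformer, causal or unmasked, and uniformly random
$w\in\{0,1\}^n$ with $n\ge2$,
\[
\sum_{j<n}\mathbb{E}\,|s(w)-s(w^{\oplus j})|\le B^{O(1)}\log n.
\]
Consequently, recognizing \PAR{} with constant margin requires
$B\ge n^{\Omega(1)}$. With a subpolynomial encoding, the expected cross-entropy
on \PAR{} is at least $1-o(1)$ bits.
\end{proposition}

\begin{proof}
Define
\[
m_j(w)=\sum_{\text{heads}}\ \sum_{\qv\in Q}
\frac{\exp\ip{\qv}{\kv_j}}{\sum_{t\in V(j)}\exp\ip{\qv}{\kv_t}},
\]
where the first sum is over the heads of all layers. If $j\in V(i)$, then
$V(j)\subseteq V(i)$, so (F3) gives $\alpha_{ij}\le e^2m_j(w)$ in every head.

For a fixed head and $\qv$, the fractions sum over $j$ to 1 in the unmasked
case. In the causal case, call the denominators $Z_j$. For $j\ge2$ the fraction
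is $1-Z_{j-1}/Z_j\le\log(Z_j/Z_{j-1})$, so the sum is at most
$1+\log(Z_n/Z_1)=O(B^2+\log n)$. In both cases,
$\sum_jm_j(w)\le B^{O(1)}\log n$.

Fix $w$ and $j<n$. Let $\Delta_\ell$ be the largest change in $\av^{\ell,i}$,
over $i\ne j$, when bit $j$ is flipped. Then $\Delta_0=0$. Deleting position
$j$ from both computations by (F2), and comparing the rest by (F1), we get
\[
\Delta_\ell\le B^{O(1)}\bigl(\Delta_{\ell-1}+m_j(w)+m_j(w^{\oplus j})\bigr).
\]
So $|s(w)-s(w^{\oplus j})|\le B^{O(1)}(m_j(w)+m_j(w^{\oplus j}))$. Since
$w^{\oplus j}$ is also uniform, taking expectations and summing over $j$ proves
the inequality.

For \PAR, the strings $w$ and $w^{\oplus j}$ have opposite labels, so a margin
$\mu$ makes the left side at least $2\mu(n-1)$. Also, the function
$\phi(s)=\log_2(1+e^{-s})$ is Lipschitz and satisfies $\phi(s)+\phi(-s)\ge2$.
So the cross-entropies on the two strings sum to at least
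$2-O(|s(w)-s(w^{\oplus j})|)$. Averaging over $w$ and $j$ gives the last claim.
\end{proof}

If scores are multiplied by $\log n$, the same proof applies with $B\log(2n)$
in place of $B$. So this scaling, which \citet{cc} use to obtain low
cross-entropy on the language $1\{0,1\}^*$, cannot do the same for \PAR{} with
a subpolynomial encoding.

\section{Causal Masking}\label{s:causal}

A bound on sensitivity cannot exclude a margin like $1/n^2$, which
Proposition~\ref{p:bounded} attains. For causal transformers we prove a
different kind of statement: after a suitable prefix, the decision ignores
polynomially many symbols.

\begin{proposition}\label{p:causal}
Suppose that a causal transformer with a subpolynomial encoding recognizes
$\mathcal{L}$ with inverse-polynomial margin. Then there is $\gamma>0$ such
that, for all large $N$, some string $u$ of length at most $N$ has the
following property. For $1\le|y|\le N^\gamma$, whether $uy\in\mathcal{L}$
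depends only on $|y|$ and the last symbol of $y$. In particular,
$\mathcal{L}\ne\PAR$.
\end{proposition}

The last claim follows by comparing $u00$ with $u10$. To prove the rest, we go
through the network one operation at a time, lengthening the prefix so as to
fix the sign of the input to every ReLU.

Fix an integer $A\ge1$ such that the margin is $\Omega(n^{-A+1})$. We consider
strings of length at most $N$, with $N\to\infty$. Then (F1)--(F3) hold with
$B=N^{o(1)}$. All asymptotic bounds below are uniform over strings and
positions. We write $f\approx g$ if $|f-g|\le N^{-A+o(1)}$ everywhere.

\subsection{Windows}

A \emph{window} consists of a nonempty prefix $u$ and a length $M\le N-|u|$.
It represents the inputs $uy$ with $y\in\{0,1\}^M$. We number the positions of
$y$ by $1,\dots,M$, and those of $u$ by integers $j\le0$. A \emph{subwindow} is
obtained by fixing some initial bits of $y$, appending them to $u$, and
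dropping some final positions. A window is \emph{long} if $M\ge N^\gamma$ for
some constant $\gamma>0$.

A \emph{sequence} on a window is a list $g=(g_1,\dots,g_M)$ in which $g_i$ is a
real function of $y_1,\dots,y_i$. Each coordinate of each activation is a
sequence, and so is $s_i=s(uy_1\cdots y_i)$. A sequence is \emph{local} if each
$g_i$ is a function of $y_i$ alone; the function may vary with $i$.

\begin{lemma}\label{l:window}
There is a long window on which, for all $y$:
\begin{enumerate}
\item[(a)] at each position $i\ge1$, each head puts total weight $O(N^{-1/3})$
on the positions $j\ge1$;
\item[(b)] every activation coordinate $g$, including those of queries, keys
and inputs to $\LN$, is within $N^{-1/3+o(1)}$ of a local sequence $\bar g$.
\end{enumerate}
Both properties pass to subwindows.
\end{lemma}

\begin{proof}
Let $M=\lfloor N^{1/3}\rfloor$. For each head and each $\qv\in Q$, consider the
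sum of $\exp\ip{\qv}{\kv_j}$ over the positions of $u$. Let $\Phi(u)$ be the
total of the logarithms of these $N^{o(1)}$ sums. Then $|\Phi(u)|\le N^{o(1)}$
whenever $1\le|u|\le N$. Extending $u$ leaves its keys unchanged, so it can
only increase each sum.

Start with $u=0$. While some $y\in\{0,1\}^M$ would multiply one of the sums by
more than $1+N^{-1/3}$, append it to $u$. Each step raises $\Phi$ by at least
$N^{-1/3}/2$. So the process stops after at most $N^{1/3+o(1)}$ steps, with
$|u|\le N^{2/3+o(1)}$. By (F3), the resulting window satisfies (a), with the
bound $e^2N^{-1/3}$.

For (b), modify the transformer so that positions $i\ge1$ attend only to $u$.
All of its activations on the window are local. By (a), (F2), (F1) and
induction on the layers, they are within $N^{-1/3+o(1)}$ of the true ones.
\end{proof}

\subsection{Tame sequences}

The error in Lemma~\ref{l:window} is much larger than the margin. To reach
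error $N^{-A+o(1)}$, we need a larger class of approximations. Write
$D_jg_i(y)=g_i(y^{\oplus j})-g_i(y)$. A sequence $g$ is \emph{tame} if there are
$K=O(1)$, $R=N^{o(1)}$ and $\Lambda=\exp(N^{o(1)})$ such that:
\begin{enumerate}
\item[(T1)] each $g_i$ is a polynomial in $y$ of degree at most $K$, and
$|g_i|\le\Lambda$;
\item[(T2)] for each $y$, there are vectors
$\mathbf{r}_i,\mathbf{c}_j\in\mathbb{R}^R$ of norm at most $\Lambda$, which may
depend on $y$, with $D_jg_i(y)=\ip{\mathbf{r}_i}{\mathbf{c}_j}$ for all
$1\le j<i\le M$.
\end{enumerate}
A vector sequence is tame if its coordinates are. Local sequences bounded by
$\exp(N^{o(1)})$ are tame, and tameness passes to subwindows.

\begin{lemma}\label{l:closure}
The following are tame: a sum of $N^{o(1)}$ tame sequences with common bounds
$K,R,\Lambda$; a product of two tame sequences; and the prefix sums
$G_i=\sum_{t=1}^ig_t$ of a tame sequence.
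\end{lemma}

\begin{proof}
Condition (T1) is immediate. For (T2) for sums, concatenate the vectors. For
products, use
\[
D_j(f_ig_i)=f_i\,D_jg_i+g_i\,D_jf_i+(D_jf_i)(D_jg_i),
\]
where the last term is an inner product of tensor products. For prefix sums,
put $\mathbf{r}'_i=\sum_{t=1}^i\mathbf{r}_t$. Then for $j<i$,
\[
D_jG_i=\ip{\mathbf{r}'_i}{\mathbf{c}_j}
+\bigl(D_jg_j-\ip{\mathbf{r}'_j}{\mathbf{c}_j}\bigr).
\]
The second term does not depend on $i$, so it takes one more dimension. In each
case the norms remain at most $\exp(N^{o(1)})$.
\end{proof}

The key property of tame sequences is that their signs can be fixed.

\begin{lemma}\label{l:sign}
Let $g$ be tame on a long window, and let $\tau=N^{-A}$. There is a long
subwindow such that, for each of its positions $i$ and each bit $b$, either
$g_i\ge-\tau$ for all $y$ with $y_i=b$, or $g_i\le\tau$ for all $y$ with
$y_i=b$.
\end{lemma}

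The proof is in Appendix~\ref{a:sign}. Its idea is that, by (T2), a typical bit
can have a large relative effect on $g_i$ only if many earlier bits do too. By
(T1), that is unlikely.

\subsection{Approximating the transformer}

\begin{proof}[Proof of Proposition~\ref{p:causal}]
Start with the window of Lemma~\ref{l:window}. We show by induction over the
operations of the network that, after passing to a long subwindow, every
activation coordinate $g$ has a tame $\hat g\approx g$. The input layer is
local. Affine maps and residual connections are covered by
Lemma~\ref{l:closure}. Three operations remain.

\emph{ReLU.} Apply Lemma~\ref{l:sign} to $\hat g$. On the resulting subwindow,
$[\hat g_i]_+$ is within $\tau$ of $e_i\hat g_i$, for a local sequence $e$ with
values in $\{0,1\}$. This product is tame.

\emph{Layer normalization.} As $\epsilon>0$, the derivatives of $\LN$ of each
fixed order are bounded on $\mathbb{R}^d$. If its input is $\mathbf{x}_i$, take
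its Taylor polynomial of degree $4A$ around $\bar{\mathbf{x}}_i$ and evaluate
it at $\hat{\mathbf{x}}_i$. The coefficients are local, so the result is tame.
The remainder is $O(N^{-A})$, since
$\|\hat{\mathbf{x}}_i-\bar{\mathbf{x}}_i\|\le N^{-1/4}$.

\emph{Attention.} For $j\le0$, the keys and values are constants, and we set
$\hat\kv_j=\bar\kv_j=\kv_j$ and $\hat\vv_j=\vv_j$. Let $T_p$ be the Taylor
polynomial of $\exp$ of degree $p$ at 0. Let $S=N^{o(1)}$ bound all
$|\ip{\bar\qv_i}{\bar\kv_j}|$, and put $p=\lceil10(S+A\log N)\rceil$. On
$[-S,S]$, the relative error of $T_p$ is at most
$e^{2S}(eS/(p+1))^{p+1}\le N^{-A}$. For $i\ge1$ and $j\le i$, define
\[
\omega_{ij}=T_p\bigl(\ip{\bar\qv_i}{\bar\kv_j}\bigr)\;
T_{4A}\bigl(\ip{\hat\qv_i}{\hat\kv_j}-\ip{\bar\qv_i}{\bar\kv_j}\bigr).
\]
The argument of $T_{4A}$ is at most $N^{-1/4}$ in absolute value. So
$\omega_{ij}$ equals $\exp\ip{\qv_i}{\kv_j}$ up to relative error
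$N^{-A+o(1)}$, and the output of the head is $\approx\mathbf{U}_i/Z_i$, where
\[
\mathbf{U}_i=\sum_{j\le i}\omega_{ij}\hat\vv_j,\qquad
Z_i=\sum_{j\le i}\omega_{ij}.
\]

We claim that $\mathbf{U}$ and $Z$ are tame. In multi-index notation, the first
factor of $\omega_{ij}$ is
$\sum_{|\beta|\le p}\bar\qv_i^\beta\bar\kv_j^\beta/\beta!$. This has at most
$(p+1)^d=N^{o(1)}$ terms, and the monomials $\bar\qv^\beta,\bar\kv^\beta$ are
local and bounded by $\exp(N^{o(1)})$. The second factor expands into $O(1)$
monomials of constant degree. Hence
$\omega_{ij}=\sum_\nu f^\nu_ih^\nu_j$ with $N^{o(1)}$ terms, where the $f^\nu$
and $h^\nu$ are tame with common bounds, and $h^\nu_j$ is a constant of size at
most $\exp(N^{o(1)})$ for $j\le0$. Now
$Z_i=\sum_\nu f_i^\nu\sum_{j\le i}h^\nu_j$ is tame by Lemma~\ref{l:closure},
and likewise $\mathbf{U}$.

To divide, let $\bar Z_i=\sum_{j\le0}\exp\ip{\bar\qv_i}{\kv_j}$. The sequence
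$1/\bar Z$ is local and bounded by $\exp(N^{o(1)})$. By Lemma~\ref{l:window},
$Z_i/\bar Z_i=1+O(N^{-1/4})$. Therefore
\[
\frac{\mathbf{U}_i}{\bar Z_i}\sum_{t=0}^{4A-1}\Bigl(1-\frac{Z_i}{\bar Z_i}\Bigr)^t
=\frac{\mathbf{U}_i}{Z_i}\Bigl(1-\Bigl(1-\frac{Z_i}{\bar Z_i}\Bigr)^{4A}\Bigr)
\approx\frac{\mathbf{U}_i}{Z_i},
\]
and the left side is tame.

This completes the induction. We passed to a subwindow once for each ReLU unit
in the architecture, which is a constant number of times, so the window is
still long.

Finally, apply Lemma~\ref{l:sign} to a tame $\hat s\approx s$. For each $i$ and
each value of $y_i$, either $s_i\ge-N^{-A+o(1)}$ throughout the subwindow or
$s_i\le N^{-A+o(1)}$ throughout. Since $|s_i|=\Omega(N^{-A+1})$, the sign of
$s_i$ is determined by $i$ and $y_i$.
\end{proof}

The proof also allows queries and keys at position $i$ to be multiplied by
matrices that depend only on $i$ and have subpolynomial norm, because the
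entries of such matrices are local sequences. This covers rotary encodings and
the scaling of scores by $\log i$.

\section{Related Work}

\citet{ks} were the first to remove the length dependence from the construction
of \citet{cc}, using three unmasked layers and an encoding with no stated bound
on its growth. Proposition~\ref{p:poly} improves the four-layer construction of
\citet{ksw} to two layers, which matches their lower bound. It has the
combination of properties that \citet{xie} ask for, although we do not share
weights between layers as their looped model does. The $O(\log i)$ construction
of \citet{xie} lets each position test a candidate for $k$ through its own
attention weights. Proposition~\ref{p:bounded} does this too. It obtains the
same margin with a bounded encoding, but uses two heads where they use one.

\citet{hr} refine the sensitivity bound of \citet{hahn}, removing the
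exponential dependence on the scores in the first layer for most inputs.
Proposition~\ref{p:sens} removes it in all layers, on average and for fixed
width. \citet{pasten} prove a continuity theorem for causal transformers with
bounded encodings, which excludes a constant margin for \PAR.
Proposition~\ref{p:causal} excludes every inverse-polynomial margin and allows
unbounded encodings. Our assumption $\epsilon>0$ matters, since \citet{cc} use
layer normalization with $\epsilon=0$ to turn a vanishing margin into a
constant one.

\citet{cpw} separate encoders from decoders by communication complexity, for a
composition task and with limited precision. Their bound allows the width to
grow, which ours does not; on the other hand, \PAR{} has constant communication
complexity. \citet{huang} show that \PAR{} is not definable in the counting
language C-RASP, and \citet{ycc} prove depth lower bounds for C-RASP by
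narrowing the set of inputs one level at a time, as we do with windows.

Several tools in \S\ref{s:causal} and the appendix are borrowed. Low-rank
polynomial approximation of attention is used by \citet{as}. The theorem of
\citet{kane} was applied to one-layer transformers by \citet{ksw}. The
determinant argument is a standard one, used for example in online row sampling
\citep{cmp}.

\section{Conclusion}

Two layers and a bounded, length-independent encoding are enough to recognize
\PAR, with or without masking. Larger encodings are needed only to improve the
margin. Without masking, polynomial growth is needed for a constant margin.
With causal masking, it is needed already for an inverse-polynomial margin. In
both cases cubic growth suffices with two layers, and no fixed depth makes
subpolynomial growth sufficient. We have not determined the best exponent, and
our lower bounds do not address widths that grow with $n$.

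\appendix

\section{Fixing the Signs of a Tame Sequence}\label{a:sign}

We prove Lemma~\ref{l:sign} using the following theorem of \citet{kane}. Let
$P$ be a real polynomial of degree at most a constant $K$, and let
$F(y)=\ind{P(y)\ge0}$. Then, for uniformly random $y\in\{0,1\}^M$ and large
$M$,
\begin{equation}\label{e:kane}
\mathbb{E}\,\bigl|\{j\mid F(y^{\oplus j})\ne F(y)\}\bigr|
\le\sqrt M(\log M)^{O(1)},
\end{equation}
where the implicit constant depends only on $K$.

Let $g$ be tame with bounds $K,R,\Lambda\ge1$. The window is long, so
$N^{o(1)}=M^{o(1)}$. Put $\delta=M^{-1/8}$. Call a pair $j<i$ \emph{unstable}
at $y$ if
\[
|D_jg_i(y)|>\delta\,(|g_i(y)|+\tau).
\]

\subsection{Unstable pairs are rare}

We claim that there are numbers $\pi_j\ge0$ such that, for uniformly random
$y$,
\begin{equation}\label{e:rare}
\Pr[(j,i)\text{ is unstable}]\le\pi_j\quad\text{for all }i>j,
\qquad\text{and}\qquad\sum_j\pi_j\le M^{7/8+o(1)}.
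\end{equation}

Fix $y$ and its vectors from (T2). Let $T=\lceil M^{3/4}\rceil$ and
$\xi=\delta\tau/(2\Lambda)$. We maintain disjoint sets $J_1,\dots,J_T$,
initially empty, and matrices
\[
\Gamma_t=\xi^2\mathbf{I}+\sum_{j'\in J_t}\mathbf{c}_{j'}\mathbf{c}_{j'}^\top.
\]
For $j=1,\dots,M$ in turn, \emph{store} $j$ in the first set $J_t$ with
$\mathbf{c}_j^\top\Gamma_t^{-1}\mathbf{c}_j>1$, if there is one. This
multiplies $\det\Gamma_t$ by $1+\mathbf{c}_j^\top\Gamma_t^{-1}\mathbf{c}_j>2$.
The determinant starts at $\xi^{2R}$ and never exceeds $(\xi^2+M\Lambda^2)^R$,
so
\[
|J_t|\le\rho:=R\log_2(1+M\Lambda^2/\xi^2)=M^{o(1)}.
\]
Thus at most $M^{3/4+o(1)}$ indices are stored, whatever $y$ is.

Suppose that $(j,i)$ is unstable but $j$ is not stored. Put
$\theta=\delta(|g_i(y)|+\tau)$. For each $t$, at the time $j$ is processed, the
Cauchy--Schwarz inequality gives
\[
\theta^2<\ip{\mathbf{r}_i}{\mathbf{c}_j}^2\le\mathbf{r}_i^\top\Gamma_t\mathbf{r}_i
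\le\frac{\theta^2}4+\sum_{j'\in J_t}\bigl(D_{j'}g_i(y)\bigr)^2.
\]
Here (T2) applies to each $j'$ because $j'<j<i$. So each of the $T$ sets
contains an index $j'$ with
\begin{equation}\label{e:large}
|D_{j'}g_i(y)|>\delta'(|g_i(y)|+\tau),\qquad
\text{where }\delta'=\frac{\delta}{2\sqrt\rho}.
\end{equation}

We now bound the expected number of indices satisfying \eqref{e:large}. Take
the thresholds $\pm\tau((1+\delta')^t-1)$ for $t=0,1,\dots$, stopping once they
enclose $[-\Lambda,\Lambda]$ strictly. There are at most $M^{1/8+o(1)}$ of
them. If $x$ lies between two consecutive thresholds, then their distance is at
most $\delta'(|x|+\tau)$. So a flip that satisfies \eqref{e:large} changes
$\ind{g_i\ge\vartheta}$ for some threshold $\vartheta$. By (T1) and
\eqref{e:kane}, the expected number of such flips is at most $M^{5/8+o(1)}$. By
Markov's inequality, the probability that there are $T$ or more is at most
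$M^{-1/8+o(1)}$, uniformly in $i$.

Therefore \eqref{e:rare} holds with
$\pi_j=\Pr[j\text{ is stored}]+M^{-1/8+o(1)}$.

\subsection{Choosing the subwindow}

Let $m=\lfloor M^{1/(10(K+3))}\rfloor$. Among $\lfloor M/m\rfloor$ disjoint
intervals of length $m$ in $[M]$, some interval $I$ has
$\sum_{j\in I}\pi_j\le mM^{-1/8+o(1)}$. So a uniformly random string has an
unstable pair within $I$ with probability at most $m^2M^{-1/8+o(1)}$.

There are at most $(m+1)^{K+1}$ ways to flip at most $K+1$ bits in $I$, and
each preserves the uniform distribution. Since
$(m+1)^{K+3}M^{-1/8+o(1)}\to0$, there is a string $y^*$ such that no string
obtained from $y^*$ by flipping at most $K+1$ bits in $I$ has an unstable pair
within $I$. Fix the bits before $I$ as in $y^*$, and take $I$ as the subwindow.
It is long.

Let $i\in I$ and $b\in\{0,1\}$. Let $y^\circ$ be $y^*$ with bit $i$ set to $b$,
and put $x=g_i(y^\circ)$. Starting from $y^\circ$, flip up to $K$ bits of $I$
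that precede $i$, one at a time. Each flip changes $g_i$ by at most
$\delta(|g_i|+\tau)$. So the total change is at most
$((1+\delta)^K-1)(|x|+\tau)=O(\delta)(|x|+\tau)$.

Now write $g_i$, on the subwindow with $y_i=b$, as a multilinear polynomial in
the variables $\ind{y_j\ne y^\circ_j}$ for $j\in I$, $j<i$. It has degree at
most $K$ and constant term $x$. Each other coefficient is an alternating sum of
at most $2^K$ of the changes just bounded, and there are at most $(m+1)^K$
coefficients. Hence, for \emph{all} $y$ in the subwindow with $y_i=b$, and for
large $N$,
\[
|g_i(y)-x|\le O\bigl(\delta(m+1)^K\bigr)(|x|+\tau)\le\tfrac12(|x|+\tau).
\]
If $x\ge0$, this gives $g_i\ge-\tau$ throughout. If $x<0$, it gives
$g_i\le\tau$ throughout. \qed

\end{document}
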